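\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eps}{\epsilon}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{assume}{Assumption}
\numberwithin{equation}{section}

\title[Truncated Robbins-Monro]{Truncated Robbins-Monro over Hilbert Spaces via a Single Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Robbins-Monro algorithm can be stabilized by restarting it whenever it leaves a trust region. Simpson and Watkins proved that, on a separable Hilbert space, this scheme restarts finitely often and converges almost surely, for both fixed and expanding trust regions. They used this to justify computing Gaussian approximations that minimize relative entropy. We give a short proof of their theorems, with the same assumptions. We measure the error by a concave function of its square, chosen to cancel the growth of the observations. Apart from a bounded number of exceptions, each restart lowers this function by a fixed amount. One nonnegative, real valued supermartingale then yields both conclusions for both algorithms, along with an explicit bound on the expected number of restarts.
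\end{abstract}

\maketitle

\section{Introduction}

In \cite{PSSW1,PSSW2}, Pinski, Simpson, Stuart and Weber studied how to approximate a probability measure $\mu$ on a Hilbert space by the Gaussian $\nu$ that minimizes the relative entropy,
\begin{equation}
  \calR(\nu\|\mu)=\E^{\nu}\Big[\log\frac{d\nu}{d\mu}\Big],\qquad \nu\ll\mu.
\end{equation}
The first variation of $\calR$ is an expectation which can be sampled, so its roots can be sought by stochastic approximation. Simpson and Watkins \cite{SW} proved that this works when the covariance is held fixed. Their result rests on two general convergence theorems, \cite[Theorems 2.1 and 2.2]{SW}. Our purpose is to give a simpler proof of those theorems, and hence of the application.

\subsection{Robbins-Monro}

Let $(\calH,\inner{\cdot}{\cdot},\norm{\cdot})$ be a real separable Hilbert space, and write $B_r(x)$ for its open balls. Let $Z$ be a random variable with values in a measurable space $\chi$, and let $F:\calH\times\chi\to\calH$ be measurable. To find a root $x_\star$ of
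\[
  f(x)=\E[F(x,Z)],
\]
the method of Robbins and Monro \cite{RM} takes independent copies $Z_1,Z_2,\ldots$ of $Z$ and step sizes $a_n>0$, and moves from $X_n$ to
\begin{equation}
  \label{e:proposal}
  \tilde X_{n+1}=X_n-a_{n+1}F(X_n,Z_{n+1}).
\end{equation}
If $\E[\norm{F(x,Z)}^2]$ grows at most quadratically, there is a classical short proof of convergence, in which $\norm{X_n-x_\star}^2$ is shown to be a supermartingale up to summable errors \cite{Gladyshev,RS}. With faster growth, the iterates may diverge.

\subsection{Trust Regions and Truncations}

The remedy of Chen and Zhu \cite{CZ} is to treat \eqref{e:proposal} as a proposal, and to restart if it falls outside a bounded set. Let $U_0$ be the set of allowed starting points, and let $T_j\supseteq U_0$ be the trust region in force after $j$ restarts, or truncations. From $X_0\in U_0$ and $\sigma_0=0$, the algorithm is
\begin{equation}
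  \label{e:algorithm}
  (X_{n+1},\sigma_{n+1})=
  \begin{cases}
    (\tilde X_{n+1},\ \sigma_n), & \tilde X_{n+1}\in T_{\sigma_n},\\
    (X_0^{(\sigma_n)},\ \sigma_n+1), & \tilde X_{n+1}\notin T_{\sigma_n},
  \end{cases}
\end{equation}
with possibly random restart points $X_0^{(j)}\in U_0$. Note that $X_n\in T_{\sigma_n}$ for all $n$. The total number of truncations is $\sigma_\infty=\sup_n\sigma_n$. Two choices of $T_j$ are treated in \cite{SW}.

\subsubsection{Fixed Trust Regions}
Here $U_0\subsetneq U_1$ are bounded open sets, and $T_j=U_1$ for every $j$.

\subsubsection{Expanding Trust Regions}
Here $U_0\subsetneq U_1\subsetneq\cdots$ are bounded open sets covering $\calH$, and $T_j=U_j$.

\subsection{Earlier Proofs}

Randomly truncated algorithms were analyzed in $\R^d$ in \cite{CZ,CGG,AMP,Lelong}, and in Hilbert spaces in \cite{YZ}. The simplest earlier proof that we know of under purely local moment bounds is that of Lelong \cite{Lelong}, which \cite{SW} carries over to $\calH$. It first shows that a localized, vector valued noise series converges, and subtracts its tail from $X_n$ to form an auxiliary sequence. An induction, with cases, traps this sequence in a ball. An argument by contradiction then rules out infinitely many truncations. Finally, convergence is obtained by following the excursions of a second auxiliary sequence away from a small ball.

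We need none of these steps. They are replaced by two one-step inequalities, Lemmas \ref{l:proposal} and \ref{l:restart}, which make the classical supermartingale proof apply directly to \eqref{e:algorithm}. The only convergence theorem we use is Doob's: \emph{a nonnegative real valued supermartingale converges almost surely (a.s.) to a finite limit} \cite[Chapter 11]{Williams}.

Several of the ingredients are borrowed. The compensating sums in our supermartingale, and the last step of the proof, are those of the Robbins-Siegmund argument \cite{RS}. Composing a Lyapunov function with a concave map is a known device; see \cite[Remark 2.2]{AV}, where it is used to bound the Hessian and is attributed to \cite[p.~239]{BMP}. Our particular map is the one in Bihari's inequality \cite{Bihari}. It has the effect of dividing by a growth bound, which \cite{Kamal,LP} achieve by changing the algorithm. It is also standard to exploit projections that do not increase the Lyapunov function, as in \cite[Condition 2.1]{AV} and \cite{GP}. Our contribution is to match the concave map to the second moment of $F$, and to use the \emph{strict} decrease at a restart to include the counter $\sigma_n$ in the supermartingale.

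\subsection{Outline}

Section \ref{s:convergence} contains the assumptions, the two convergence theorems and their complete proof. The application to relative entropy is deduced in Section \ref{s:kl}. Section \ref{s:example} computes the Lyapunov function in an example, and Section \ref{s:disc} comments on the scope of the method.

\section{Convergence of Robbins-Monro}
\label{s:convergence}

As in \cite{SW}, the algorithm does not look ahead: there is a filtration $(\calF_n)$ such that $(X_n,\sigma_n)$ is $\calF_n$ measurable and $Z_{n+1}$ is independent of $\calF_n$. Put $D=\bigcup_jT_j$, so that $D=U_1$ for fixed trust regions and $D=\calH$ for expanding ones. The following are the assumptions of \cite{SW}.

\begin{assume}
  \label{a:root}
  The point $x_\star$ is a root of $f$. For fixed trust regions, $U_0\subseteq B_{R_0}(x_\star)$ and $B_{R_1}(x_\star)\subseteq U_1$ for some $R_0<R_1$. For expanding trust regions, $U_j=B_{r_j}(0)$, where $0<r_0<r_1<\cdots$ and $r_j\to\infty$.
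\end{assume}

\begin{assume}
  \label{a:convex}
  Whenever $0<\rho<\rho'$, there is $\delta>0$ such that $\inner{x-x_\star}{f(x)}\geq\delta$ for all $x\in D$ with $\rho\leq\norm{x-x_\star}\leq\rho'$.
\end{assume}

\begin{assume}
  \label{a:bound}
  The second moment $\E[\norm{F(x,Z)}^2]$ is bounded on each bounded subset of $D$.
\end{assume}

\begin{assume}
  \label{a:sequence}
  The step sizes are positive, with $\sum a_n=\infty$ and $\sum a_n^2<\infty$.
\end{assume}

\begin{thm}[{\cite[Theorem 2.1]{SW}}]
  \label{t:fixed}
  With fixed trust regions, Assumptions \ref{a:root}--\ref{a:sequence} imply that $\sigma_\infty<\infty$ and $\norm{X_n-x_\star}\to0$, a.s.
\end{thm}

\begin{thm}[{\cite[Theorem 2.2]{SW}}]
  \label{t:expanding}
  With expanding trust regions, Assumptions \ref{a:root}--\ref{a:sequence} imply that $\sigma_\infty<\infty$ and $\norm{X_n-x_\star}\to0$, a.s.
\end{thm}

We prove the two theorems together, and the four assumptions are in force for the rest of this section. In both cases there are radii $0<R_0<R_1$ and an integer $k\geq0$ such that
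\begin{equation}
  \label{e:gap}
  U_0\subseteq B_{R_0}(x_\star),\qquad B_{R_1}(x_\star)\subseteq T_j\quad\text{for all } j\geq k.
\end{equation}
For fixed regions, take $k=0$. For expanding regions, take $R_0=r_0+\norm{x_\star}$, $R_1=R_0+1$, and any $k$ with $r_k\geq R_1+\norm{x_\star}$.

Next, fix a nondecreasing function $K:[0,\infty)\to(0,\infty)$ with
\begin{equation}
  \label{e:K}
  \E[\norm{F(x,Z)}^2]\leq K(\norm{x-x_\star}^2),\qquad x\in D.
\end{equation}
By Assumption \ref{a:bound}, we may take $K(t)$ to be one plus the supremum of the left side over all $x\in D$ with $\norm{x-x_\star}^2\leq t$. Define
\begin{equation}
  \label{e:V}
  \phi(t)=\int_0^t\frac{ds}{K(s)},\quad
  V(x)=\phi(\norm{x-x_\star}^2),\quad
  h(x)=\frac{2\inner{x-x_\star}{f(x)}}{K(\norm{x-x_\star}^2)}.
\end{equation}
Then $\phi$ is continuous and strictly increasing, $V\geq0$ on $\calH$, and, by Assumption \ref{a:convex}, $h\geq 0$ on $D$. Our first inequality describes the effect of a proposal on $V$.

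\begin{lem}
  \label{l:proposal}
  For all $x\in D$ and $a>0$,
  \[
    \E[V(x-aF(x,Z))]\leq V(x)-a\,h(x)+a^2.
  \]
\end{lem}

\begin{proof}
  Since $1/K$ is nonincreasing, $\phi(s)\leq\phi(t)+(s-t)/K(t)$ for all $s,t\geq0$. Taking $t=\norm{x-x_\star}^2$ and $s=\norm{x-x_\star-aF(x,Z)}^2$ gives
  \[
    V(x-aF(x,Z))\leq V(x)+\frac{-2a\inner{x-x_\star}{F(x,Z)}+a^2\norm{F(x,Z)}^2}{K(\norm{x-x_\star}^2)}.
  \]
  Now take expectations and use \eqref{e:K}.
\end{proof}

\subsection{Finite Truncations}

By \eqref{e:gap}, every truncation after the first $k$ replaces a point outside $B_{R_1}(x_\star)$ with a point inside $B_{R_0}(x_\star)$. To record the resulting drop in $V$, let
\[
  b=\phi(R_1^2),\qquad c=\phi(R_1^2)-\phi(R_0^2)>0,\qquad g(j)=cj+b\max\{k-j,0\}.
\]
The second term of $g$ is a reserve that pays for the first $k$ truncations.

\begin{lem}
  \label{l:restart}
  For all $n\geq 0$,
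  \[
    V(X_{n+1})+g(\sigma_{n+1})\leq V(\tilde X_{n+1})+g(\sigma_n).
  \]
\end{lem}

\begin{proof}
  If the proposal is accepted, the two sides are equal. Otherwise, $g(\sigma_{n+1})-g(\sigma_n)=c-b\,1_{\sigma_n<k}$, and $V(X_{n+1})\leq b-c$ because $X_{n+1}\in U_0$. Hence
  \[
    V(X_{n+1})+g(\sigma_{n+1})-g(\sigma_n)\leq b\,1_{\sigma_n\geq k}\leq V(\tilde X_{n+1}),
  \]
  since a proposal rejected when $\sigma_n\geq k$ lies outside $B_{R_1}(x_\star)$.
\end{proof}

\begin{prop}
  \label{p:super}
  The process
  \begin{equation}
    \label{e:W}
    W_n=V(X_n)+g(\sigma_n)+\sum_{i=1}^{n}a_ih(X_{i-1})+\sum_{i=n+1}^\infty a_i^2
  \end{equation}
  is a nonnegative supermartingale, and
  \begin{equation}
    \label{e:count}
    \E[\sigma_\infty]\leq\frac{\phi(R_0^2)+k\,\phi(R_1^2)+\sum_i a_i^2}{\phi(R_1^2)-\phi(R_0^2)}<\infty.
  \end{equation}
\end{prop}

\begin{proof}
  All four terms in \eqref{e:W} are nonnegative and $\calF_n$ measurable, and $W_0$ is at most the numerator in \eqref{e:count}. By Lemma \ref{l:restart},
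  \[
    W_{n+1}\leq W_n+V(\tilde X_{n+1})-\big(V(X_n)-a_{n+1}h(X_n)+a_{n+1}^2\big).
  \]
  As $X_n\in D$ and $Z_{n+1}$ is independent of $\calF_n$, Lemma \ref{l:proposal} gives $\E[W_{n+1}\mid\calF_n]\leq W_n$. In particular, $c\,\E[\sigma_n]\leq\E[W_n]\leq\E[W_0]<\infty$, and \eqref{e:count} follows by monotone convergence.
\end{proof}

\subsection{Proof of Convergence}

\begin{proof}[Proof of Theorems \ref{t:fixed} and \ref{t:expanding}]
  By Proposition \ref{p:super} and Doob's theorem, a.s., $\sigma_\infty<\infty$ and $W_n$ has a finite limit. Fix such a realization. Two steps remain.
  \begin{enumerate}[\upshape 1.]
  \item The third term of \eqref{e:W} is nondecreasing and at most $\sup_nW_n$, so
    \begin{equation}
      \label{e:summable}
      \sum_{i=1}^\infty a_ih(X_{i-1})<\infty.
    \end{equation}
    The second term is eventually constant, and the fourth tends to zero. Therefore the first, $\phi(\norm{X_n-x_\star}^2)$, converges. The iterates lie in the bounded set $T_{\sigma_\infty}$, and $\phi$ is continuous and strictly increasing, so $\norm{X_n-x_\star}$ has a finite limit $\ell$.

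  \item Suppose $\ell>0$. Then $\ell/2\leq\norm{X_n-x_\star}\leq2\ell$ for all large $n$, and Assumption \ref{a:convex} provides $\delta>0$ with $h(X_n)\geq2\delta/K(4\ell^2)$ for these $n$. Since $\sum a_n=\infty$, this contradicts \eqref{e:summable}. Thus $\ell=0$.\qedhere
  \end{enumerate}
\end{proof}

\section{Minimization of Relative Entropy}
\label{s:kl}

For completeness, we deduce the application, by the same verification as in \cite[Section 3]{SW}. Let $\mu_0=N(\bar m,C_0)$ be a nondegenerate Gaussian on $\calH$, and let
\[
  \frac{d\mu}{d\mu_0}(u)=\frac{1}{Z_\mu}\exp\{-\Phi(u)\}.
\]
The Cameron-Martin space $\calH^1=C_0^{1/2}\calH$ is a separable Hilbert space with inner product $\inner{u}{w}_{\calH^1}=\langle C_0^{-1/2}u,C_0^{-1/2}w\rangle$. The admissible means form the affine space $\bar m+\calH^1$, which we identify with $\calH^1$ by taking any one of its points as the origin. For such a mean $m$, and $v\sim N(0,C_0)$, the Cameron-Martin formula gives
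\[
  J(m)\equiv\calR(N(m,C_0)\|\mu)=\E[\Phi(m+v)]+\tfrac12\norm{m-\bar m}_{\calH^1}^2+\log Z_\mu.
\]
We work in the setting of \cite[(3.6)--(3.8)]{SW}: $J$ is finite, $\Phi$ is twice differentiable, and the variations of $J$ in directions $u\in\calH^1$ are given by
\begin{align}
  \label{e:first}
  J'(m)[u]&=\E[\inner{\Phi'(m+v)}{u}]+\inner{m-\bar m}{u}_{\calH^1},\\
  J''(m)[u,u]&=\E[\inner{\Phi''(m+v)u}{u}]+\norm{u}_{\calH^1}^2.
\end{align}

\subsection{Application of Robbins-Monro}

Following \cite{PSSW2,SW}, run \eqref{e:algorithm} in $\calH^1$, with $Z=v$ and
\[
  F(m,v)=C_0\Phi'(m+v)+(m-\bar m).
\]
Balls and bounded sets now refer to the norm of $\calH^1$.

\begin{thm}[{\cite[Theorem 3.1]{SW}}]
  \label{t:kl}
  In this setting, let $a_n$ satisfy Assumption \ref{a:sequence}, and suppose that:
  \begin{itemize}
  \item $J'(m_\star)=0$;
  \item $m\mapsto\E[\|C_0^{1/2}\Phi'(m+v)\|^2]$ is bounded on bounded sets;
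  \item for some $\alpha>0$ and some convex neighborhood $U_\star$ of $m_\star$, we have $J''(m)[u,u]\geq\alpha\norm{u}_{\calH^1}^2$ for all $m\in U_\star$ and $u\in\calH^1$.
  \end{itemize}
  Then $\norm{X_n-m_\star}_{\calH^1}\to0$ a.s. in each of the following cases:
  \begin{itemize}
  \item $U_\star$ is the whole space, and the trust regions are expanding balls, as in Assumption \ref{a:root};
  \item the trust region is fixed, and for some $R_0<R_1$,
    \[
      U_0\subseteq B_{R_0}(m_\star)\subset B_{R_1}(m_\star)\subseteq U_1\subseteq U_\star.
    \]
  \end{itemize}
\end{thm}

\begin{proof}
  We check Assumptions \ref{a:root}--\ref{a:bound} in two steps.
  \begin{enumerate}[\upshape 1.]
  \item Assumption \ref{a:bound} holds because
    \[
      \norm{F(m,v)}_{\calH^1}\leq\|C_0^{1/2}\Phi'(m+v)\|+\norm{m-\bar m}_{\calH^1}.
    \]
    Since $\inner{C_0w}{u}_{\calH^1}=\inner{w}{u}$, \eqref{e:first} says that $\inner{f(m)}{u}_{\calH^1}=J'(m)[u]$. Hence $f(m_\star)=0$, and Assumption \ref{a:root} holds.

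  \item Let $m\in D\subseteq U_\star$ and $u=m-m_\star$. The mean value theorem, applied to the real function $t\mapsto J'(m_\star+tu)[u]$, gives $\theta\in(0,1)$ with
    \[
      \inner{u}{f(m)}_{\calH^1}=J''(m_\star+\theta u)[u,u]\geq\alpha\norm{u}_{\calH^1}^2.
    \]
    This implies Assumption \ref{a:convex}, so Theorem \ref{t:fixed} or \ref{t:expanding} applies.\qedhere
  \end{enumerate}
\end{proof}

\section{Example}
\label{s:example}

The globally convex scalar problem of \cite[Section 4]{SW} shows what $\phi$ accomplishes. Take $\mu_0=N(0,1)$ and $\Phi(u)=\eps^{-1}(\frac12u^2+\frac14u^4)$ with $\eps>0$. Then $m_\star=0$, and
\[
  F(m,v)=\eps^{-1}\big(m+v+(m+v)^3\big)+m,\qquad f(m)=\eps^{-1}(4m+m^3)+m.
\]
For any fixed step $a>0$, the mean squared error after a proposal from $m$ grows like $a^2\eps^{-2}m^6$ as $|m|\to\infty$. The squared error therefore satisfies no global inequality like that of Lemma \ref{l:proposal}. However, $\E[F(m,v)^2]$ is a polynomial of degree six, so \eqref{e:K} holds with $K(t)=\kappa(1+t)^3$ for some constant $\kappa$. Then \eqref{e:V} gives the bounded function
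\[
  V(m)=\frac{1}{2\kappa}\Big(1-\frac{1}{(1+m^2)^2}\Big).
\]
Convergence of $V(X_n)$ would not, by itself, exclude $|X_n|\to\infty$. It is the term $g(\sigma_n)$ in \eqref{e:W} that does so, since the iterates can only escape through infinitely many truncations.

\section{Discussion}
\label{s:disc}

We have recovered the three theorems of \cite{SW}, and \eqref{e:count} strengthens the a.s. finiteness of $\sigma_\infty$ to a bound on its mean. For a fixed trust region, $K$ may be taken constant. Then $V$ is a multiple of the squared error, and the bound reads
\[
  \E[\sigma_\infty]\leq\frac{R_0^2+K\sum_i a_i^2}{R_1^2-R_0^2}.
\]
The dimension does not appear in \eqref{e:count}, so the bound is uniform over any family of discretizations that satisfy the assumptions with common $K$, $R_0$, $R_1$, $k$ and step sizes. This is consistent with the insensitivity to the mesh reported in \cite{SW}. For tail estimates on the number of restarts of a related finite dimensional algorithm, under different hypotheses, see \cite{AMP}.

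The shape of the trust regions played no role. The proof applies to any nondecreasing sequence of bounded Borel sets $T_j\supseteq U_0$ satisfying \eqref{e:gap}, and so it also gives \cite[Theorem 1]{Lelong}. It does rely on the observations being conditionally unbiased with locally bounded second moments, as they are in \cite{SW}. If one only knows that the localized noise series converge, as in \cite[Theorem 2]{Lelong}, our argument does not apply, while the pathwise one still does.

\end{document}
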